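\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bal}{\mathrm{bal}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Sharper Competitive Ratios for Multistage \\ Online Maxmin Allocation with Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multistage online maxmin allocation, $m$ indivisible entities are distributed among $n$ players at every time step, under values and restriction lists that change over time. A step earns the smallest total value received by a player, plus a fixed reward for each entity that stays with its previous player. Given $w$-lookahead and a $\rho$-approximation algorithm for the single-shot problem, Cheng obtained a competitive ratio whose reciprocal exceeds $\frac1\rho+1+\frac1w+\frac{1}{2\sqrt\rho}$. For every $w\geq1$ and $\rho\in(0,1]$, we give a deterministic algorithm whose competitive ratio $r$ satisfies
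\[
\frac1r\leq\frac1\rho+1+\frac1w+\min\Bigl\{\frac{\rho}{w},\frac{1}{2w+2}\Bigr\}.
\]
It uses one call of the approximation algorithm and $O(mn)$ further time per input instance. Like Cheng's algorithm, it learns about the values only through the approximate allocations and their minimum values. Within this class, we prove that the first three terms are necessary even with randomization, and that our ratio is the exact deterministic optimum when $w=1$. For deterministic 1-lookahead algorithms with full access to the values and unlimited running time, we prove that the best ratio lies between $2/5$ and $\sqrt2-1\approx0.414$. The previous guarantee in this case was $2-\sqrt3\approx0.268$.
\end{abstract}

\section{Introduction}

Suppose that a set $E$ of $m$ indivisible \emph{entities} is to be shared by a set $P$ of $n$ \emph{players}, each of whom has a non-negative value for each entity. The \emph{maxmin allocation} problem, also called the \emph{Santa Claus} problem, asks for an allocation under which the smallest total value received by a player is as large as possible. It is NP-hard to achieve an approximation ratio above $1/2$~\cite{BD05}. Polynomial-time approximation algorithms are known for general values~\cite{CCK09}, and ratios arbitrarily close to $1/4$ can be achieved when each entity has a single non-zero value~\cite{CM19,DRZ20}. Throughout, $\mathcal{A}$ denotes a $\rho$-approximation algorithm for this single-shot problem, where $\rho\in(0,1]$, and $T(m,n)$ denotes its running time.

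In multistage optimization, the instance evolves and one also cares about the similarity of consecutive solutions~\cite{BEST19,GTW14}. Bampis, Escoffier, and Mladenovic~\cite{BEM18} introduced the following multistage version of maxmin allocation. The instance at time $t\in[1,\tau]$ gives each entity $e$ a restriction list $L_t(e)\subseteq P$ and values $v_t(e,p)\geq0$, which vanish for $p\notin L_t(e)$. An algorithm with \emph{$w$-lookahead} knows the instances up to time $t+w$ when it irrevocably chooses the allocation for time $t$. It earns the minimum value of this allocation, plus a \emph{stability reward} $\Delta\geq0$ for each entity that has the same player at times $t-1$ and $t$. Its competitive ratio is at least $r$ if it always earns at least $r$ times the offline optimum.

When all lists equal $P$, the ratio $\frac{\rho}{1+\rho}$ can be achieved without lookahead. For arbitrary lists, some lookahead is necessary, and 1-lookahead gives a ratio of about $\frac{\rho}{4\rho+2}$~\cite{BEM18}. The work closest to ours is that of Cheng~\cite{C21}, who obtained for every $w\geq1$ the ratio $r_{\mathrm C}=(1-c)\rho$, where $c>0$ satisfies $wc^2=\rho(w+1)(1-c)$. We know of no later improvement that is specific to this problem. As we show in Section~\ref{sec:analysis}, his bound can be written as
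\begin{equation}
\frac{1}{r_{\mathrm C}}=\frac{1}{\bar r}+\frac{c}{\rho},\qquad\text{where}\quad\frac{1}{\bar r}=\frac1\rho+1+\frac1w\quad\text{and}\quad\frac c\rho>\frac{1}{2\sqrt\rho}. \label{eq:cheng}
\end{equation}

If running time is ignored, the problem is also a \emph{benefit task system} in the sense of Jayram et al.~\cite{JKKSS01}, with one state per allocation. Their deterministic algorithms have ratio $1/4$ for $w=1$ and $1-O(1/w)$ for large $w$; see also~\cite{GP18}. The ratio $1/4$ is optimal for general multistage subset maximization with intersection bonus and 1-lookahead~\cite{BEST19}. One can apply these algorithms efficiently by keeping only two states, an approximate allocation and a greedy stable one. The resulting guarantee is $\bar r$ times the task-system ratio, and the latter is at most $\frac{w}{w+1}$.

In this paper, we replace the term $c/\rho$ in \eqref{eq:cheng} by at most $\min\{\frac\rho w,\frac1{2w+2}\}$ (Theorem~\ref{thm:main}). This improves Cheng's ratio for all $w$ and $\rho$. The new ratio is at least $\bigl(1-\min\{\frac{\rho^2}{w},\frac{1}{4w+6}\}\bigr)\bar r$, so it also beats the two-state approach. Our algorithm is deterministic and spends $O(mn+T(m,n))$ time per input instance.

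Both Cheng's algorithm and ours are \emph{value-oblivious}: from each instance they use only the lists, the allocation returned by $\mathcal{A}$, and the minimum value of that allocation. We prove that no value-oblivious algorithm, even a randomized one, beats $\bar r$ (Theorem~\ref{thm:barrier}). For $w=1$ and every $\rho$, no deterministic value-oblivious algorithm beats ours (Theorem~\ref{thm:tight}). Table~\ref{tab:1} lists some values.

Finally, we consider deterministic 1-lookahead algorithms that may inspect all values and use unlimited time. We give one with ratio $2/5$ (Theorem~\ref{thm:twofifths}), which exceeds $r_{\mathrm C}$ for all $w$ and $\rho$. We also prove that none has a ratio above $\sqrt2-1$ (Theorem~\ref{thm:sqrt}).

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc|ccc}
 & \multicolumn{3}{c|}{$\rho=1$} & \multicolumn{3}{c}{$\rho=1/4$}\\
lookahead $w$ & $1$ & $2$ & $\to\infty$ & $1$ & $2$ & $\to\infty$\\ \hline
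Cheng~\cite{C21} & 0.268 & 0.314 & 0.382 & 0.125 & 0.137 & 0.152\\
Theorem~\ref{thm:main} & 0.308 & 0.383 & 0.500 & 0.162 & 0.180 & 0.200\\
limit $\bar r$ & 0.333 & 0.400 & 0.500 & 0.167 & 0.182 & 0.200
\end{tabular}
\caption{Competitive ratios of value-oblivious algorithms, rounded.}
\label{tab:1}
\end{table}

\section{Notation}

We follow the notation of~\cite{C21} where possible. The instance at time $t$ is $I_t$. An allocation for $I_t$ is a set $C_t$ of pairs $(e,p)$ with $p\in L_t(e)$ in which no entity occurs twice. A subscript $a\!:\!b$ denotes a sequence indexed by $a,\ldots,b$, and time intervals consist of integers. Lists may be empty. An entity is \emph{present} at time $t$ if $L_t(e)\neq\emptyset$. For $t\leq0$ and $t>\tau$, we let $I_t$ be the instance in which no entity is present.

If $\Delta=0$, running $\mathcal{A}$ at every step gives the ratio $\rho$. We therefore scale the values so that $\Delta=1$. Define
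\[
\nu(C_t)=\min_{p\in P}\sum_{e:(e,p)\in C_t}v_t(e,p),\qquad
\nu(C_{1:\tau})=\sum_{t=1}^{\tau}\nu(C_t),\qquad
\lambda(C_{1:\tau})=\sum_{t=2}^{\tau}|C_{t-1}\cap C_t|.
\]
The objective is $\nu(C_{1:\tau})+\lambda(C_{1:\tau})$. We call the transition from time $t-1$ to time $t$ \emph{link $t$}. The online solution is $A_{1:\tau}$, and $A_0=\emptyset$.

Let $B_t$ be the allocation that $\mathcal{A}$ returns for $I_t$, and let $b_t=\nu(B_t)$. Pairs that violate the lists have value zero and can be deleted, so we assume that $B_t$ respects the lists. For every solution $C_{1:\tau}$,
\begin{equation}
\sum_t b_t\geq\rho\cdot\nu(C_{1:\tau}). \label{eq:b}
\end{equation}

\section{Multistage online maxmin allocation}

\subsection{Overview and windows}

As in~\cite{BEM18,C21}, our algorithm outputs at each time $t$ either $B_t$ or a greedy allocation that aims only at stability. At time $t$, it may \emph{open} the \emph{window} $[t,t+w]$, which commits it to greedy allocations throughout this interval. Windows may overlap. A time step is \emph{covered} if it lies in an opened window, and link $u$ is \emph{active} if one opened window contains both $u-1$ and $u$. At an uncovered step $t$, the output is $B_t$.

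A window is opened as soon as the algorithm can afford it. That is, the earnings from the end of the previous window to the end of the new one must reach a target, after an adjustment by a potential. The target is a weighted sum of upper bounds on the two parts of the optimum. The analysis shows that the target is met in expectation if the waiting time until the next window is geometrically distributed. Hence some waiting time meets it.

Geometric weights also underlie the discounting algorithms of~\cite{GP18,JKKSS01}. The additional ingredient here is a potential for each entity. It lets us account together for the stability lost by switching to $B_t$ and the stability lost because the greedy allocation sees only $w$ steps ahead.

\subsection{Greedy allocations}
\label{sec:greedy}

For each entity $e$, define a set $K_t(e)$ of players and a bit $g_t(e)$. For $t\leq0$, let $K_t(e)=\emptyset$ and $g_t(e)=0$. For $t\geq1$, let
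\[
\bigl(K_t(e),g_t(e)\bigr)=
\begin{cases}
\bigl(K_{t-1}(e)\cap L_t(e),\,1\bigr) & \text{if } K_{t-1}(e)\cap L_t(e)\neq\emptyset,\\
\bigl(L_t(e),\,0\bigr) & \text{otherwise.}
\end{cases}
\]
Cutting the time axis at the links $t$ with $g_t(e)=0$ divides it into the \emph{runs} of $e$. If $t$ lies in a run that starts at $s$, then $K_t(e)=\bigcap_{u=s}^tL_u(e)$. This is the greedy partition of~\cite{BEM18}. Its optimality is known~\cite{BEM18,C21}, and we include the short proof.

\begin{lemma}
\label{lem:greedy}
Every solution $C_{1:\tau}$ satisfies $\lambda(C_{1:\tau})\leq\sum_{e}\sum_{t}g_t(e)$.
\end{lemma}
\begin{proof}
Fix $e$ and a link $t\in[2,\tau]$ with $g_t(e)=0$. Let $[s,t-1]$ be the run that ends at $t-1$. No player belongs to all of $L_s(e),\ldots,L_t(e)$, so $e$ misses its reward in $C_{1:\tau}$ on one of the links $s+1,\ldots,t$. These sets of links are disjoint for different $t$. Thus $e$ misses at least as many rewards as there are zeros among $g_2(e),\ldots,g_\tau(e)$.
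\end{proof}

An online algorithm cannot see the end of a long run, so it renews its choice of player periodically. Define the \emph{age} of $e$ by $a_t(e)=0$ for $t\leq0$ and
\begin{equation}
a_t(e)=
\begin{cases}
a_{t-1}(e)+1 & \text{if link $t$ is active, $g_t(e)=1$, and $a_{t-1}(e)<w$,}\\
0 & \text{otherwise.}
\end{cases}
\label{eq:age}
\end{equation}
The \emph{greedy allocation} at a covered step $t\geq1$ treats each entity $e$ as follows. If $a_t(e)>0$, then $e$ keeps its player from time $t-1$. If $a_t(e)=0$, let $u$ be the last step of $[t,t+w]$ in the same run as $t$. Then $e$ goes to any player in $K_u(e)$, and it stays unassigned if $K_u(e)=\emptyset$.

\begin{lemma}
\label{lem:feasible}
The greedy allocations are well defined and respect the lists. An entity $e$ earns a stability reward on every link $t$ with $a_t(e)>0$.
\end{lemma}
\begin{proof}
If $a_t(e)=0$, the chosen player lies in $K_u(e)\subseteq L_t(e)$. Suppose that $a_t(e)=a>0$, and let $s=t-a$. By \eqref{eq:age}, $a_s(e)=0$, and the steps $s,\ldots,t$ are covered and belong to one run. Since $a\leq w$, the player of $e$ at time $s$ was taken from $K_u(e)$ for some $u\geq t$ in this run. This set is non-empty because $g_u(e)=1$, and it is contained in each of $L_s(e),\ldots,L_t(e)$. The entity keeps this player throughout $[s,t]$.
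\end{proof}

\subsection{Online algorithm}

The algorithm has one parameter $q\in(0,1)$, which is fixed in Theorem~\ref{thm:main}. Let
\begin{equation}
\alpha=q^{w+1},\quad \eps=(1-q)q^w,\quad \Theta=\sum_{k=1}^w(1+\eps)^{-k},\quad \delta=\frac{1-\alpha}{1+\Theta},\quad \beta=\delta\Theta. \label{eq:param}
\end{equation}
Note that $\alpha+\beta+\delta=1$. The \emph{potential} of an age $a\in[0,w]$ is
\[
\pi(a)=\beta-\delta\sum_{k=1}^{w-a}(1+\eps)^{-k}.
\]
It increases from $\pi(0)=0$ to $\pi(w)=\beta<1$.

Suppose that the latest window was opened at time $s$, and let $h=s+w$ be its end. For $t>s$, the \emph{balance} of opening the next window at $t$ is
\begin{equation}
\bal(s,t)=\sum_{h<u<t}b_u-\alpha\sum_{u=h+1}^{t+w}b_u+\sum_{e\in E}\bal_e(s,t), \label{eq:bal}
\end{equation}
where
\[
\bal_e(s,t)=\bigl|\{u\in[h+1,t+w]:a_u(e)>0\}\bigr|-\beta\sum_{u=h+1}^{t+w}g_u(e)+\pi(a_h(e))-\pi(a_{t+w}(e)).
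\]
The ages here are computed on the assumption that the next window is $[t,t+w]$. Ages up to time $h$ do not depend on this assumption, because a later window activates no new link up to $h$. The balance can be computed at time $t$.

\begin{algorithm}[ht]
\caption{WindowMaxmin}
\label{alg:1}
\begin{algorithmic}[1]
\STATE open the dummy window $[-w,0]$ and set $s\leftarrow-w$
\FOR{$t=1-w$ to $\tau$}
\STATE read $I_{t+w}$ and compute $B_{t+w}$, $b_{t+w}$, $K_{t+w}(\cdot)$, and $g_{t+w}(\cdot)$
\IF{$\bal(s,t)\geq0$}
\STATE open the window $[t,t+w]$ and set $s\leftarrow t$
\ENDIF
\IF{$t\geq1$}
\STATE output the greedy allocation if $t\leq s+w$, and $B_t$ otherwise
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:1} gives the pseudocode. The iterations with $t\leq0$ produce no output and are carried out at time 1.

\section{Analysis}
\label{sec:analysis}

Let $J$ be a random variable with $\Pr[J=j]=(1-q)q^{j-1}$ for $j\geq1$. Then $\Pr[J>\ell]=q^\ell$, and conditioned on $J>\ell$, the variable $J-\ell$ has the same distribution as $J$. We will prove that $\Ex[\bal(s,s+J)]\geq0$.

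We first isolate the contribution of one entity, numbering the links from the end of the latest window. Take an age $a\in[0,w]$, a bit sequence $g=g_1g_2\cdots$, and an integer $j\geq1$. Call $k\in[1,j]$ active if $k>j-w$. Let $a_0=a$, and define $a_1,\ldots,a_j$ by rule \eqref{eq:age}. Put
\[
f(a,g,j)=\bigl|\{k\in[1,j]:a_k>0\}\bigr|-\beta\sum_{k=1}^jg_k+\pi(a)-\pi(a_j).
\]
Then $\bal_e(s,s+j)=f(a,g,j)$ for $a=a_h(e)$ and $g_k=g_{h+k}(e)$. Since $|f(a,g,j)|\leq j+1$, all expectations below are finite.

The potential is chosen so that an entity in an endless run breaks even, whatever its age. Write $f_j(a)=f(a,1^\infty,j)$ and $f_0(a)=0$.

\begin{lemma}
\label{lem:endless}
For every $a\in[0,w]$, $\Ex[f_J(a)]=0$.
\end{lemma}
\begin{proof}
Let $a^+=(a+1)\bmod(w+1)$. Let $\chi_a=1$ for $a<w$, and let $\chi_w=0$. Put $y_a=\beta-\pi(a)$. We claim that
\begin{equation}
(1+\eps)y_a=(1-\alpha)\chi_a-\beta+y_{a^+}. \label{eq:y}
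\end{equation}
For $a<w$, both sides equal $\delta+y_{a+1}$. For $a=w$, both sides are zero because $y_w=0$ and $y_0=\beta$.

Let $d=-\beta+\pi(a)-\pi(a^+)=-\beta+y_{a^+}-y_a$. We compare $f_j(a)$ with $f_{j-1}(a^+)$ in three cases.
\begin{itemize}
\item Case 1: $j\leq w$. All links are active. The first one earns $\chi_a$ and leads to age $a^+$. So $f_j(a)-f_{j-1}(a^+)=d+\chi_a$.
\item Case 2: $j=w+1$. In $f_j(a)$, the first link is inactive, there are $w$ positive ages, and the final age is $w$. In $f_w(a^+)$, the ages $a_1,\ldots,a_w$ take every value in $[0,w]$ except $a^+$. So $w-\chi_a$ of them are positive, and the final age is $a$. Hence $f_j(a)-f_{j-1}(a^+)=d+\chi_a-y_a$.
\item Case 3: $j>w+1$. Both quantities count $w$ positive ages and have final age $w$. So $f_j(a)-f_{j-1}(a^+)=d$.
\end{itemize}
Since $\Pr[J\leq w+1]=1-\alpha$ and $\Pr[J=w+1]=\eps$, equation \eqref{eq:y} gives
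\[
\Ex[f_J(a)]-\Ex[f_{J-1}(a^+)]=d+(1-\alpha)\chi_a-\eps y_a=0.
\]
Thus $\Ex[f_J(a)]=\Ex[f_{J-1}(a^+)]=q\,\Ex[f_J(a^+)]$. Applying this $w+1$ times yields $\Ex[f_J(a)]=q^{w+1}\Ex[f_J(a)]$, and the lemma follows.
\end{proof}

Next, we show that an endless run is the worst case.

\begin{lemma}
\label{lem:entity}
For every $a\in[0,w]$ and every bit sequence $g$ with finitely many ones, $\Ex[f(a,g,J)]\geq0$.
\end{lemma}
\begin{proof}
First let $g=1^\ell0^\infty$ with $\ell\geq0$. For $j\leq\ell$, we have $f(a,g,j)=f_j(a)$. For $j>\ell$, let $a_1,\ldots,a_j$ be the ages that define $f_j(a)$, and let $G$ be the number of positive ones among $a_{\ell+1},\ldots,a_j$. The ages for $g$ agree with these up to index $\ell$ and are zero afterwards. Therefore,
\[
f_j(a)-f(a,g,j)=G-\beta(j-\ell)-\pi(a_j).
\]
Let $i=\min\{j-\ell,w\}$. The active indices in $[\ell+1,j]$ are the last $i$, so $G\leq i$. If $G=i$, the last $i$ ages are positive, so $a_j\geq i$ and $\pi(a_j)\geq\pi(i)$. If $G<i$, then $G-\pi(a_j)\leq i-1\leq i-\pi(i)$. In both cases,
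\[
f_j(a)-f(a,g,j)\leq i-\beta(j-\ell)-\pi(i)=f_{j-\ell}(0).
\]
By Lemma~\ref{lem:endless}, $\Ex[f(a,g,J)]\geq\Ex[f_J(a)]-q^\ell\,\Ex[f_J(0)]=0$.

For general $g$, we use induction on the position of the last one; the all-zero sequence has been handled above. Write $g=1^\ell0g'$ with $\ell\geq0$. If $j\leq\ell+1$, then $f(a,g,j)=f(a,1^\ell0^\infty,j)$. If $j>\ell+1$, the age at index $\ell+1$ is zero. Also, subtracting $\ell+1$ from both $k$ and $j$ does not affect the condition $k>j-w$. So in this case
\[
f(a,g,j)=f(a,1^\ell0^\infty,j)+f(0,g',j-\ell-1).
\]
It follows that $\Ex[f(a,g,J)]=\Ex[f(a,1^\ell0^\infty,J)]+q^{\ell+1}\Ex[f(0,g',J)]\geq0$.
\end{proof}

For the analysis, let the loop of WindowMaxmin continue beyond $\tau$ on the empty instances.

\begin{lemma}
\label{lem:next}
Every opened window is followed by another one.
\end{lemma}
\begin{proof}
Let the window be $[s,h]$. For $k\geq1$, the term $b_{h+k}$ occurs in the first sum of $\bal(s,s+J)$ if and only if $J>k+w$, and in the second sum if and only if $J\geq k$. Its expected coefficient is thus $q^{k+w}-\alpha q^{k-1}=0$. By Lemma~\ref{lem:entity}, $\Ex[\bal_e(s,s+J)]\geq0$ for every $e$. Hence $\Ex[\bal(s,s+J)]\geq0$, and so $\bal(s,t)\geq0$ for some $t>s$.
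\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Let $w\geq1$ and $\rho\in(0,1]$. Each iteration of \emph{WindowMaxmin} calls $\mathcal{A}$ once and performs $O(mn)$ further operations. There are $w+1$ iterations at time $1$ and one at each later time step. For every $q\in(0,1)$, the output $A_{1:\tau}$ and an optimal offline solution $O_{1:\tau}$ satisfy
\[
\nu(A_{1:\tau})+\lambda(A_{1:\tau})\geq\alpha\rho\cdot\nu(O_{1:\tau})+\beta\cdot\lambda(O_{1:\tau}).
\]
There is a $q\in(0,1)$ with $\alpha\rho=\beta$. For this $q$, the algorithm achieves the competitive ratio $r=\beta$, and
\[
\frac1r=\frac1\rho+1+\frac1\Theta\leq\frac1\rho+1+\frac1w+\min\Bigl\{\frac\rho w,\frac1{2w+2}\Bigr\}.
\]
\end{theorem}
\begin{proof}
We begin with the running time. Computing $b_{t+w}$, $K_{t+w}(\cdot)$, and $g_{t+w}(\cdot)$ takes $O(mn)$ operations. Each run stores one player from its most recently computed set $K_u(e)$, so a greedy allocation takes $O(m)$ operations. We maintain prefix sums of $b_u$ and of each $g_u(e)$, and we tabulate $\pi$ at the start. If $t-s\leq w$, the ages used in $\bal(s,t)$ extend those of the previous iteration by one step. If $t-s>w$, the age at $t$ is zero. Then the number of positive ages in $\bal_e(s,t)$ is $\sum_{u=t+1}^{t+w}g_u(e)$, and $a_{t+w}(e)$ is the smaller of $w$ and the number of links in the current run. In either case, the balance takes $O(m)$ operations.

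By Lemma~\ref{lem:next}, some window is opened after time $\tau$. Add up the balances of all windows from the one after the dummy window to this one. Each balance is non-negative. The first sums in \eqref{eq:bal} range exactly over the uncovered steps. The potentials telescope to zero, because all ages are zero at time $0$ and after time $\tau$. Therefore,
\[
\sum_{u\text{ uncovered}}b_u+\bigl|\{(e,u):a_u(e)>0\}\bigr|\geq\alpha\sum_ub_u+\beta\sum_e\sum_ug_u(e).
\]
By Lemma~\ref{lem:feasible}, the left side is at most $\nu(A_{1:\tau})+\lambda(A_{1:\tau})$. By \eqref{eq:b} and Lemma~\ref{lem:greedy}, the right side is at least $\alpha\rho\,\nu(O_{1:\tau})+\beta\lambda(O_{1:\tau})$.

The difference $\alpha\rho-\beta$ is continuous in $q$. It tends to $-\frac{w}{w+1}$ as $q\to0$ and to $\rho$ as $q\to1$, so it has a zero. Fix such a $q$, and let $r=\beta=\alpha\rho$. Dividing $1=\alpha+\beta+\delta$ by $r$ gives $1/r=1/\rho+1+1/\Theta$. Summing the geometric series in \eqref{eq:param} gives
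\[
\frac1\Theta=\eps+\frac{\eps}{(1+\eps)^w-1}\leq\eps+\frac1w.
\]
It remains to bound $\eps$. Maximizing $(1-q)q^w$ over $q$ gives $\eps\leq\frac1{w+1}\bigl(\frac{w}{w+1}\bigr)^w\leq\frac1{2w+2}$. Moreover,
\[
(w+1)\eps\leq(1-q)\sum_{k=0}^wq^k=1-\alpha=\beta\Bigl(1+\frac1\Theta\Bigr)\leq\frac{(w+1)\beta}{w}+\beta\eps.
\]
Since $w+1-\beta\geq(w+1)(1-\beta)\geq(w+1)\alpha$, we get $\eps\leq\beta/(w\alpha)=\rho/w$.
\end{proof}

To compare with~\cite{C21}, we verify \eqref{eq:cheng}. Using $wc^2=\rho(w+1)(1-c)$ twice,
\[
\frac1{(1-c)\rho}-\frac1\rho=\frac{c}{(1-c)\rho}=\frac{w+1}{wc}=\frac{w+1}{w}+\frac{(w+1)(1-c)}{wc}=1+\frac1w+\frac c\rho.
\]
Also, $c^2>\rho(1-c)$ forces $c>\sqrt\rho/2$. Thus $c/\rho>1/2$, whereas $\eps\leq1/4$, and so $r>r_{\mathrm C}$ for all $w$ and $\rho$.

To compare with $\bar r$, note that $r/\bar r=1-r(1/r-1/\bar r)\geq1-r\eps$ and that $r\leq\bar r\leq\min\{\rho,\frac{w}{2w+1}\}$. The two bounds on $\eps$ then give
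\[
r\geq\Bigl(1-\min\Bigl\{\frac{\rho^2}{w},\frac1{4w+6}\Bigr\}\Bigr)\bar r.
\]
When $w=1$, we have $\alpha=q^2$ and $\beta=\frac{1-q}{2-q}$. In this case, $r$ is the unique root in $(0,\frac12)$ of
\begin{equation}
r=\rho\Bigl(\frac{1-2r}{1-r}\Bigr)^2. \label{eq:w1}
\end{equation}

\section{Limits of value-oblivious algorithms}

A value-oblivious algorithm receives only $L_t(\cdot)$, $B_t$, and $b_t$ in place of $I_t$. It may output any allocations, and its running time is unrestricted. Its ratio must hold for all inputs and all $\rho$-approximation algorithms $\mathcal{A}$. A randomized algorithm is measured by its expected earnings on inputs fixed in advance.

\subsection{A family of inputs}

Fix an integer $\kappa\geq2$ and a non-empty set $M$ of \emph{main} entities. Each $e\in M$ has $\kappa+2$ players of its own: $\kappa$ \emph{homes} and two further players $d_e^0$ and $d_e^1$. Thus $n=(\kappa+2)|M|$. The visible part of $I_t$ is determined by a number $b_t\geq0$, a set $M_t\subseteq M$ of present main entities, and a set $H_t(e)$ of homes for each $e\in M_t$. Each $e$ will have a home $h(e)$ that lies in all of its sets $H_t(e)$.

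The list of $e\in M_t$ is $H_t(e)\cup\{d_e^{t\bmod2}\}$. In addition, there are $n-|M_t|$ helper entities with list $P$, which are present only at time $t$. The allocation $B_t$ gives each $e\in M_t$ to $d_e^{t\bmod2}$ and matches the helpers to the remaining players by a fixed rule.

A \emph{hidden matching} is a perfect matching $O_t$ between the present entities and $P$ such that each $e\in M_t$ is matched to $h(e)$ and $O_t\cup B_t$ is a single cycle. Hidden matchings correspond to the cyclic permutations of $P$ that contain $|M_t|$ prescribed vertex-disjoint arcs. Their number is therefore $(n-|M_t|-1)!\geq\kappa!$. Given a hidden matching $O_t$, we set $v_t$ to $b_t$ on the pairs of $B_t$, to $b_t/\rho$ on the pairs of $O_t$, and to zero elsewhere.

\begin{lemma}
\label{lem:gadget}
We have $\nu(B_t)=b_t$ and $\nu(O_t)=b_t/\rho$, and every other allocation for $I_t$ has value zero. If $A_t=B_t$, no stability reward is earned on link $t$ or link $t+1$.
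\end{lemma}
\begin{proof}
Exactly $n$ entities are present, so an allocation of positive value is a perfect matching contained in the cycle $O_t\cup B_t$. The only such matchings are $B_t$ and $O_t$. No pair of $B_t$ is allowed by the lists at time $t-1$ or $t+1$.
\end{proof}

In particular, $\mathcal{A}$ may return $B_t$ whichever hidden matching is used. A value-oblivious algorithm then cannot distinguish the hidden matchings.

\subsection{Arbitrary lookahead}

The next proof combines Lemma~\ref{lem:gadget} with a standard obstacle for $w$-lookahead: the right initial choice is revealed only by $I_{w+2}$~\cite{GP18,JKKSS01}.

\begin{theorem}
\label{thm:barrier}
For every $w\geq1$ and $\rho\in(0,1]$, no randomized value-oblivious algorithm with $w$-lookahead has a competitive ratio greater than $\bar r=(1/\rho+1+1/w)^{-1}$.
\end{theorem}
\begin{proof}
Let $\tau=w+2$ and $M_t=M=\{e\}$ for all $t\in[1,\tau]$. Let $b_1=b_\tau=0$, and let $b_t=1$ for $t\in[2,w+1]$. Choose $h(e)$ uniformly at random. Let $H_t(e)$ contain all homes for $t<\tau$, and let $H_\tau(e)=\{h(e)\}$. Given $h(e)$, choose each hidden matching uniformly at random. The solution $O_{1:\tau}$ is optimal and earns $w/\rho+w+1$.

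Fix the random bits of the algorithm. Then $A_1$ does not depend on $h(e)$, and $h(e)$ determines all of $A_{1:\tau}$. So with probability at least $1-1/\kappa-w/\kappa!$, we have $(e,h(e))\notin A_1$ and $A_t\neq O_t$ for all $t\in[2,w+1]$.

In this event, let $k$ be the number of $t\in[2,w+1]$ with $A_t=B_t$, so that $\nu(A_{1:\tau})=k$. At least $k+1$ of the $w+1$ links earn nothing. For $k\geq1$, this follows from Lemma~\ref{lem:gadget}. For $k=0$, it holds because $h(e)$ is the only player on all lists of $e$. So the algorithm earns at most $w$.

The expected ratio is therefore at most $\bar r+1/\kappa+w/\kappa!$, and the same bound holds for some fixed input. Letting $\kappa\to\infty$ proves the theorem.
\end{proof}

\subsection{Optimality for 1-lookahead}

\begin{theorem}
\label{thm:tight}
For every $\rho\in(0,1]$, no deterministic value-oblivious algorithm with $1$-lookahead has a competitive ratio greater than the root $r\in(0,\frac12)$ of \eqref{eq:w1}.
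\end{theorem}
\begin{proof}
Suppose that an algorithm has ratio $r'>r$. In this proof, $\beta$ and $\alpha$ denote rational numbers with $r<\beta<r'$ and $\beta/\rho<\alpha<r'/\rho$. By Theorem~\ref{thm:barrier}, $\gamma=1-\alpha-2\beta$ is positive. We obtain a contradiction by constructing an input on which the \emph{surplus}
\[
\nu(A_{1:\tau})+\lambda(A_{1:\tau})-\alpha\sum_tb_t-\beta\lambda(O_{1:\tau})
\]
is negative.

Let $\psi_0=\frac{1-2\beta}{1-\beta}$. Then $\psi_0\geq1-2\beta>\alpha$ and $\psi_0<1-\beta$. By \eqref{eq:w1}, $\psi_0^2<r/\rho<\alpha$. The concave function $\varphi(\psi)=\psi(1-\beta-\psi)$ satisfies $\varphi(\psi_0)=1-2\beta-\psi_0^2>\gamma$ and
\[
\varphi(\alpha)-\varphi(\psi_0)=(\psi_0-\alpha)(\alpha+\psi_0-1+\beta)\geq(\psi_0-\alpha)(\alpha-\beta)\geq0.
\]
So $\varphi\geq\varphi(\psi_0)$ on $[\alpha,\psi_0]$. Define $\psi_{i+1}=\gamma/(1-\beta-\psi_i)$. As long as $\alpha\leq\psi_i\leq\psi_0$, we have $\psi_{i+1}/\psi_i=\gamma/\varphi(\psi_i)\leq\gamma/\varphi(\psi_0)<1$. Hence there is a first index $k$ with $\psi_k<\alpha$. Put
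\[
x_t=b_{t+1}=\frac{b_t}{1-\beta-\psi_{k-t}}\quad\text{for }t\in[1,k],\qquad x_{k+1}=\frac{b_{k+1}}{1-\beta},
\]
where $b_1>0$ is chosen to make every $x_t$ an integer. Let $\tau=k+3$ and $b_{k+2}=b_{k+3}=0$. Note that $\gamma x_t=\psi_{k+1-t}b_t$ for $t\leq k$.

Let $D_t=\sum_{u<t}b_u-\alpha\sum_{u\leq t}b_u-\beta\sum_{u<t}x_u$, where all sums start at $u=1$. For $t\leq k$,
\[
D_{t+1}+\psi_{k-t}b_{t+1}=D_t+b_t+(\psi_{k-t}-\alpha-\beta)x_t=D_t+\gamma x_t=D_t+\psi_{k+1-t}b_t.
\]
Therefore,
\begin{equation}
D_t+\psi_{k+1-t}b_t=(\psi_k-\alpha)b_1<0\qquad\text{for all }t\in[1,k+1]. \label{eq:D}
\end{equation}

Let $\kappa=2$, and let $M$ be the union of disjoint sets $X_1,\ldots,X_{k+1}$ with $|X_t|=x_t$. All other sets $X_t$ are empty. The adversary uses the numbers $b_t$ above and $M_t=X_{t-1}\cup X_t$, with both homes allowed, until the algorithm first outputs $A_t\neq B_t$ at some time $t\leq k+1$. If this happens, $I_{t+2}$ has not been revealed yet. The adversary then sets $M_{t+2}=X_t$ and $b_{t+2}=0$. For each $e\in X_t$, it lets $H_{t+2}(e)$ consist of one home to which $A_t$ does not assign $e$. For $u>t+2$, it sets $M_u=\emptyset$ and $b_u=0$. At the end, it picks a hidden matching $O_u\neq A_u$ for every $u$, which is possible because $\kappa!=2$. There are two cases.

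\begin{itemize}
\item Case 1: $A_t=B_t$ for all $t\leq k+1$. The algorithm earns $\sum_{u\leq k+1}b_u$, and $\lambda(O_{1:\tau})=\sum_{u\leq k+1}x_u$. The surplus is $D_{k+1}+b_{k+1}-\beta x_{k+1}=D_{k+1}+\psi_0b_{k+1}$.
\item Case 2: the first deviation occurs at $t\leq k+1$. Up to time $t$, the algorithm earns $\sum_{u<t}b_u$. If $A_{t+1}=B_{t+1}$, it then earns only $b_{t+1}\leq x_t$. Otherwise, it earns only stability rewards, at most one for each entity of $X_t$. Also, $\lambda(O_{1:\tau})=\sum_{u<t}x_u+2x_t$. So the surplus is at most $D_t+(1-2\beta)x_t-\alpha b_{t+1}$. This equals $D_t+\psi_{k+1-t}b_t$, both for $t\leq k$ and for $t=k+1$.
\end{itemize}
In both cases, the surplus is negative by \eqref{eq:D}.
\end{proof}

\section{Unrestricted algorithms with 1-lookahead}

We now let the algorithm inspect all values, and we drop the bound on the running time. Write $G_t=|A_{t-1}\cap A_t|+\nu(A_t)$ for its earnings at time $t$.

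\subsection{A 2/5-competitive algorithm}

At time $t$, the algorithm PairMaxmin finds allocations $C$ for $I_t$ and $C'$ for $I_{t+1}$ that maximize
\[
\Psi_t(C,C')=|A_{t-1}\cap C|+\nu(C)+\tfrac12|C\cap C'|+\tfrac15\nu(C').
\]
It outputs $A_t=C$, and we write $N_{t+1}=C'$ for its tentative next allocation. This is a discounting rule in the spirit of~\cite{JKKSS01}, with different discounts for the two kinds of reward. It beats the general bound of $1/4$ because two allocations can be combined entity by entity.

Enumeration takes $(n+1)^{2m}\cdot\mathrm{poly}(m,n)$ time per step. Alternatively, for rational data, maximizing $\Psi_t$ is an NP optimization problem. Since the single-shot problem is NP-hard, polynomially many calls of an exact single-shot algorithm on auxiliary instances also suffice.

\begin{theorem}
\label{thm:twofifths}
The deterministic $1$-lookahead algorithm \emph{PairMaxmin} has a competitive ratio of at least $2/5$.
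\end{theorem}
\begin{proof}
Let $O_{1:\tau}$ be optimal. Put $O_{\tau+1}=\emptyset$, $N_1=O_1$, and $\Phi_t=\frac12|A_t\cap N_{t+1}|+\frac15\nu(N_{t+1})$. The maximum of $\Psi_t$ is $G_t+\Phi_t$.

Fix $t\in[1,\tau]$, and let $x=|A_{t-1}\cap N_t|$ and $y=|O_t\cap O_{t+1}|$. Let $C$ consist of $A_{t-1}\cap N_t$ together with the pairs of $O_t\cap O_{t+1}$ whose entities do not occur in $A_{t-1}\cap N_t$. Then $C$ is an allocation for $I_t$, and $|C\cap O_{t+1}|\geq y-x$. We have
\begin{align*}
\Psi_t(N_t,O_{t+1})&\geq x+\nu(N_t)+\tfrac15\nu(O_{t+1}),\\
\Psi_t(O_t,O_{t+1})&\geq\nu(O_t)+\tfrac12y+\tfrac15\nu(O_{t+1}),\\
\Psi_t(C,O_{t+1})&\geq\tfrac12x+\tfrac12y+\tfrac15\nu(O_{t+1}).
\end{align*}
Averaging with the weights $\frac15,\frac15,\frac35$ gives
\[
G_t+\Phi_t\geq\Phi_{t-1}+\tfrac25|O_t\cap O_{t+1}|+\tfrac15\nu(O_t)+\tfrac15\nu(O_{t+1}).
\]
Sum over $t$. Since $\Phi_0=\frac15\nu(O_1)$ and $\Phi_\tau=0$, we get $\sum_tG_t\geq\frac25\bigl(\nu(O_{1:\tau})+\lambda(O_{1:\tau})\bigr)$.
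\end{proof}

\subsection{An impossibility result}

At each step, our adversary offers three benefits: keeping the old entities in place, collecting the minimum value, and placing new entities where they can stay. The algorithm must give up one of them or settle for a mixture. The offline solution faces no such conflict, because it has placed the old entities correctly.

\begin{theorem}
\label{thm:sqrt}
No deterministic algorithm with $1$-lookahead has a competitive ratio greater than $\sqrt2-1$, regardless of its running time.
\end{theorem}
\begin{proof}
It suffices to rule out every ratio $r\in(\sqrt2-1,\frac12]$. Let $\eta=r^2+2r-1>0$, take an even integer $k>2r/\eta$, and let $\tau=k+3$. Define
\[
(y_t,u_t)=
\begin{cases}
(t,\;r(t-1)) & \text{if } t\in[1,k],\\
(k/2,\;rk) & \text{if } t=k+1,\\
(0,\;0) & \text{if } t=k+2.
\end{cases}
\]
Let $N=\sum_ty_t$ and $D=2^N(N+1)$. There are $D^{k+2}$ ordinary players and $D$ \emph{guards}.

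\medskip\noindent\emph{The instances.}
The instance $I_t$ is built from a set $X_t$ of at most $N$ \emph{old} entities and a set $Q_t$ of $D^{k+3-t}$ ordinary players. Initially, $X_1=\emptyset$. Every old entity has list $Q_t$. In $I_{k+3}$, only the old entities are present and all values are zero.

For $t\leq k+2$, choose pairwise disjoint \emph{blocks} in $Q_t$, each of size $|Q_t|/D$, with $N+1$ blocks labeled $Z$ for every subset $Z\subseteq X_t$. Give each block its own guard. An old entity $e$ has value $r$ for the players of every block whose label contains $e$. We add the following entities, none of which has been present before. All values not mentioned are zero.
\begin{itemize}
\item For each block $Q$ with guard $g$, a set $Y_Q$ of $y_t$ entities with list $Q\cup\{g\}$, each of value $u_t/y_t$ for $g$. (This set is empty if $t=k+2$.)
\item For each block $Q$ with guard $g$, $|Q|$ \emph{large} entities with list $Q\cup\{g\}$, each of value $u_t$ for all players on the list.
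\item For each player that is neither in a block nor the guard of a block, one entity of value $u_t$ whose list contains only that player.
\end{itemize}
The total number of entities used is bounded in terms of $k$, so $E$ can be fixed in advance.

Once $A_{t-1}$ is known, the adversary determines $I_{t+1}$ as follows. Let $Z_t$ be the set of entities of $X_t$ that $A_{t-1}$ assigns to players in $Q_t$, and let $x_t=|Z_t|$. Among the $N+1$ blocks of $I_t$ labeled $Z_t$, there is one to which $A_{t-1}$ assigns no entity of $Z_t$. Let $Q_{t+1}$ be this block, let $Y_t=Y_{Q_{t+1}}$, and let $X_{t+1}=Z_t\cup Y_t$. Then $|X_{t+1}|\leq y_1+\cdots+y_t\leq N$. The instance $I_{t+1}$ does not depend on $A_t$, as 1-lookahead requires.

\medskip\noindent\emph{An offline solution.}
The sets $Q_t$ are nested. Let $p^*$ be the player in $Q_{k+3}$. At time $t\leq k+2$, give $X_t\cup Y_t$ to $p^*$, who receives value $rx_t$. Give the large entities of $Q_{t+1}$ to its other players and its guard, one each. For every other block $Q$, give $Y_Q$ to its guard and one large entity to each player in $Q$. Each remaining player takes its own entity. At time $k+3$, give $X_{k+3}$ to $p^*$. For $t\leq k+2$, the minimum value at time $t$ and the rewards on link $t+1$ add up to at least
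\[
o_t=\min\{u_t,rx_t\}+x_t+y_t.
\]

\medskip\noindent\emph{The online solution.}
Fix $t\leq k+2$. Suppose that $A_t$ assigns $i$ entities of $Z_t$ and $j$ entities of $Y_t$ to players in $Q_{t+1}$. Then $x_{t+1}=i+j$. Only entities of $Z_t$ can earn a reward on link $t$, and these $i$ have changed players. So $|A_{t-1}\cap A_t|\leq x_t-i$.

Let $t\leq k+1$. Either a player in $Q_{t+1}$ or the guard of $Q_{t+1}$ receives no large entity. In the first case, $\nu(A_t)\leq ri$. In the second case, $\nu(A_t)\leq u_t(1-j/y_t)$. In both cases,
\begin{equation}
G_t\leq x_t-(1-r)i+u_t(1-j/y_t). \label{eq:G}
\end{equation}
Define $F_t(x)=(1-r)x-r\min\{u_t,rx\}$. This function is convex, $F_t(0)=0$, and $F_t(i+j)\leq(1-r)i+F_t(j)$. By \eqref{eq:G},
\begin{align*}
G_t-ro_t+F_{t+1}(x_{t+1})-F_t(x_t)
&\leq u_t(1-j/y_t)+F_{t+1}(j)-ry_t\\
&\leq\max\{u_t,\,(1-r)y_t-ru_{t+1}\}-ry_t.
\end{align*}
The last step uses convexity in $j\in[0,y_t]$ and $u_{t+1}\leq ry_t$. The final expression equals $-\min\{r,\eta t\}$ for $t\leq k$. It equals $rk/2$ for $t=k+1$, because $r>1/3$.

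At times $k+2$ and $k+3$, every allocation has minimum value zero. With $i$ defined for $t=k+2$, we have $x_{k+3}=i$, and so $G_{k+2}+G_{k+3}\leq(x_{k+2}-i)+i=x_{k+2}$. As $o_{k+2}=x_{k+2}$, this gives $G_{k+2}+G_{k+3}-ro_{k+2}\leq F_{k+2}(x_{k+2})$. Adding all these inequalities and using $x_1=0$, we obtain
\[
\sum_{t=1}^{k+3}G_t-r\sum_{t=1}^{k+2}o_t\leq\frac{rk}2-\sum_{t=1}^k\min\{r,\eta t\}\leq\frac{rk}{2}-r\Bigl(k-\frac r\eta\Bigr)<0.
\]
So the algorithm earns less than $r$ times the optimum.
\end{proof}

\section{Conclusion}

WindowMaxmin improves the competitive ratio of~\cite{C21} for every $w\geq1$ and $\rho\in(0,1]$. Among value-oblivious algorithms, it is within a factor $1-\min\{\frac{\rho^2}{w},\frac1{4w+6}\}$ of the best possible, and it is the best deterministic one for $w=1$. We have not determined the exact deterministic ratio in this class for $w\geq2$. For unrestricted deterministic algorithms with 1-lookahead, the gap between $2/5$ and $\sqrt2-1$ remains open. Theorems~\ref{thm:barrier} and~\ref{thm:twofifths} show that inspecting the values helps when time is unlimited. It would be interesting to know whether it allows a ratio above $\bar r$ in polynomial time, for every given polynomial-time $\rho$-approximation algorithm.

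\end{document}
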